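# Exact approximation ratios of local optima in low-rank relaxations for maxcut, with bounds for the anti-Cheeger cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many continuous algorithms for graph cuts stop at a local optimum of the relaxation that places a unit vector of $\mathbb R^k$ at each vertex. For every $k\ge2$ we determine the exact worst-case ratio $\alpha_k$ between a hyperplane cut of such a local optimum and the maxcut, over all graphs with nonnegative weights. The ratio is the same for a random hyperplane and for the best one. We find $\alpha_2=\frac12$, $\alpha_3=0.714\ldots$, $\alpha_4=0.780\ldots$ and $\alpha_k=\alpha_{\rm GW}-(0.188\ldots+o(1))/k$, where $\alpha_{\rm GW}$ is the Goemans–Williamson constant. Every local optimum also attains $1-\frac1{2(k-1)}$ of the semidefinite bound, and this is sharp. For the anti-Cheeger cut, hyperplane cuts guarantee at most $\alpha_k$, even with the relaxation designed for that problem, while a hyperplane cut of the maxcut relaxation followed by greedy moves guarantees $\frac34\alpha_k$.

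**Keywords.** Maxcut; anti-Cheeger cut; Burer–Monteiro relaxation; local optimum; approximation ratio

**AMS subject classifications.** 90C27; 90C26; 90C22; 05C85; 68W25

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with nonnegative edge weights $w_{ij}$, not all zero, and weighted degrees $d_i$. For $S\subset V$, let $\operatorname{cut}(S)$ be the weight of the edges leaving $S$, let $\operatorname{vol}(S)=\sum_{i\in S}d_i$, and put

$$
c(S)=\frac{\operatorname{cut}(S)}{\frac12\operatorname{vol}(V)},\qquad
c_{\rm anti}(S)=\frac{\operatorname{cut}(S)}{\max\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}}\le c(S).
$$

Their maxima are the maxcut value $h_{\max}(G)$ and the anti-Cheeger constant $h_{\rm anti}(G)$. Greedy moves of single vertices reach the value $\frac12$ for both.

Shao and Yang [1] designed continuous iterative algorithms for the anti-Cheeger cut and proved convergence to a local optimum. They compared these algorithms with CirCut [2], which works with the case $k=2$ of the Burer–Monteiro relaxation [3]

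$$
F_k(Y)=\mathbb E_e\,\frac{1+t_{ij}}2,\qquad t_{ij}=-(y_i,y_j),\qquad Y=(y_1,\dots,y_n)\in(\mathbb S^{k-1})^n. \tag{1.1}
$$

Here $\mathbb E_e$ is the weighted average over the edges $\{i,j\}$. They also introduced, for $k=2$, the anti-Cheeger relaxation

$$
H_k(Y)=\frac{F_k(Y)}{1+|\bar y|},\qquad \bar y=\frac1{\operatorname{vol}(V)}\sum_i d_iy_i. \tag{1.2}
$$

A configuration $Y$ yields the hyperplane cuts $S_z=\{i:(z,y_i)>0\}$, $z\in\mathbb S^{k-1}$. For uniform $z$, the mean of $c(S_z)$ is

$$
R(Y)=\mathbb E_e\,g(t_{ij}),\qquad g(t)=\frac12+\frac{\arcsin t}{\pi}.
$$

The evidence on solution quality in [1, 2] is experimental. We ask what convergence to a local optimum guarantees by itself, and how the guarantee depends on the number of variables per vertex.

Global optima at full rank are well understood. Let $h_{\rm sdp}=\max F_n\ge h_{\max}\ge h_{\rm anti}$. Goemans and Williamson [4] showed that $R\ge\alpha_{\rm GW}F_k$, where

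$$
\alpha_{\rm GW}=\min_{-1<t\le1}\frac{2g(t)}{1+t}=0.878\ldots
$$

is attained only at $t_*=0.689\ldots$. Local optima are global for generic costs when $k(k+1)/2>n$ [5], though not for all costs [6].

For constant rank, Mei, Misiakiewicz, Montanari and Oliveira [7] proved the ratio $(1-\frac1{k-1})\alpha_{\rm GW}$; see [8] for extensions to other semidefinite programs. The recent preprint [9] obtains sharp ratios for the larger class of all positive semidefinite costs, including $4/\pi^2$ at rank two. On bipartite graphs every local optimum is global once $k\ge3$ [10, 11], whereas cycles have spurious local optima at rank two [12].

We determine the ratio for graphs at every rank. Put

$$
q(t)=\frac{(1+t)(k-2+t)}{2(k-1)}=\frac{1+t}2-\frac{1-t^2}{2(k-1)}.
$$

Set $\alpha_2=\frac12$. For $k\ge3$ let

$$
\alpha_k=\min\{g(a)+r\,g(b):\ a,b\in[0,1],\ r\ge0,\ r\,q(b)\ge q(-a)\}, \tag{1.3}
$$

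where for $k=3$, and only then, we add the constraint

$$
5r\,b(1-b^2)\ge a(1-5a^2). \tag{1.4}
$$

Every local maximizer of $F_k$ satisfies $R(Y)\ge\alpha_kh_{\rm sdp}$ (Theorem 3.1). Conversely, there are simple unweighted graphs with a local maximizer at which every hyperplane cut has value at most $(\alpha_k+\varepsilon)h_{\rm anti}$ (Theorem 4.1). Table 1 compares these exact ratios with the earlier guarantee.

| $k$ | 2 | 3 | 4 | 5 | 6 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| guarantee in [7] | – | 0.439 | 0.585 | 0.658 | 0.702 | 0.780 | 0.878 |
| exact ratio $\alpha_k$ | 0.5 | 0.714 | 0.780 | 0.810 | 0.827 | 0.853 | 0.878 |

*Table 1. Maxcut ratios of local optima, truncated to three decimals.*

Thus three is the smallest rank that beats $\frac12$, and no fixed rank reaches $\alpha_{\rm GW}$. Ranks three and four also differ qualitatively. On graphs with $h_{\max}\ge1-\varepsilon$, the worst uncut fraction has order $\varepsilon^{1/4}$ at rank three and $\varepsilon^{1/2}$ at all higher ranks (Theorem 4.2). No concave increasing function of $t_{ij}$ in place of (1.1) improves the $1/k$ term (Theorem 4.3). For the anti-Cheeger cut we obtain upper and lower bounds, but not the exact ratio.

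The guarantees use the test directions of [7, 10], analysed edge by edge, together with a cubic vector field at rank three. The matching graphs are built on sphere graphs like those of Feige and Schechtman [13], but in the fixed dimension $k$. We take two copies of the sphere and hide a large cut between them. The spectrum then splits as it does for a 2-lift [14], and the unit-length constraints prevent any ascent toward the hidden cut.

Section 2 collects the tools and analyses (1.3). Section 3 proves the guarantees, Section 4 constructs the worst-case graphs, and Section 5 lists what remains open. The computations for rank three are in Appendix A.

## 2. Low-rank relaxations

Move each $y_i$ along a great circle with velocity $u_i\perp y_i$. The second derivative of $F_k$ is $-Q(u)$, where

$$
Q(u)=\mathbb E_e\Big[(u_i,u_j)+t_{ij}\,\frac{|u_i|^2+|u_j|^2}2\Big].
$$

Call $Y$ **$\delta$-stable**, for $\delta\ge0$, if $Q(u)\ge-\frac\delta n\sum_i|u_i|^2$ for all such $u$. Local maximizers and second-order critical points of $F_k$ are $0$-stable. For $\delta>0$, the trust-region method of [7] finds a $\delta$-stable point in time polynomial in $n$, $k$ and $1/\delta$.

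All spheres carry the uniform probability measure. For $k\ge3$, let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ on $\mathbb S^{k-1}$. Let $P_\ell$ be the corresponding Gegenbauer polynomial, normalized by $P_\ell(1)=1$.

**Proposition 2.1** ([15, Chapter 2] and [16, Theorem 7.3.3]). *Let $k\ge3$.*

1. *$L^2(\mathbb S^{k-1})$ is the orthogonal sum of the $\mathcal H_\ell$. For $\phi\in\mathcal H_\ell$, the mean of $\phi$ over $\{v':(v,v')=t\}$ is $P_\ell(t)\phi(v)$.*
2. *$P_\ell(t)=\mathbb E\,(t+\mathrm i\sqrt{1-t^2}\,\zeta)^\ell$, where $\zeta$ is one coordinate of a uniform point of $\mathbb S^{k-2}$.*
3. *If $k=3$ and $\ell\ge1$, then $|P_\ell(t)|\le\sqrt{2/(\pi\ell)}\,(1-t^2)^{-1/4}$ on $(-1,1)$.*

By part 2, $P_\ell(-t)=(-1)^\ell P_\ell(t)$, and $P_\ell\to0$ uniformly on compact subsets of $(-1,1)$. By part 1, for $\phi\in\mathcal H_\ell$ and a uniformly random orthogonal matrix $O$,

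$$
\mathbb E\,\phi(Ov)\phi(Ov')=P_\ell((v,v'))\,\|\phi\|^2. \tag{2.1}
$$

We shall also use two elementary inequalities:

$$
g(t)\ge\frac{1+t}2\quad(-1\le t\le0),\qquad
\arcsin s\le s+\Big(\frac\pi2-1\Big)s^3\quad(0\le s\le1). \tag{2.2}
$$

To dualize (1.3), take multipliers $\lambda,\mu\ge0$ and define

$$
\begin{aligned}
\Psi_0(t)&=g(t)-\lambda q(t)-5\mu\,t(1-t^2),\\
\Psi_1(t)&=g(t)+\lambda q(-t)+\mu\,t(1-5t^2).
\end{aligned}
$$

For every triple $(a,b,r)$,

$$
\begin{aligned}
g(a)+rg(b)={}&\Psi_1(a)+r\Psi_0(b)+\lambda\,[\,rq(b)-q(-a)\,]\\
&+\mu\,[\,5rb(1-b^2)-a(1-5a^2)\,].
\end{aligned} \tag{2.3}
$$

**Lemma 2.2.** *For every $k\ge2$ there are $\lambda\in[0,1]$ and $\mu\in[0,\frac14]$, with $\mu=0$ unless $k=3$, such that $\Psi_0\ge0$ and $\Psi_1\ge\alpha_k$ on $[-1,1]$. For $k\ge4$, the minimum (1.3) is attained with $a,b\in(\frac14,1)$ and $r=q(-a)/q(b)$.*

*Proof.* For $k=2$ take $\lambda=2/\pi$. Then $\Psi_1(t)=\frac12+(\arcsin t-t+t^2)/\pi\ge\frac12$, using (2.2) for negative $t$. The function $\Psi_0(t)=g(t)-t(1+t)/\pi$ is at least $g(t)$ for $t\le0$, and at least $\frac12-\frac1\pi$ for $t\ge0$. The case $k=3$ is treated in Appendix A.

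Let $k\ge4$. Let $\lambda$ be the minimum of $g/q$ on $[0,1]$, attained at $b$. Since $g(1)=q(1)=1$ and $g'(t)\to\infty$ as $t\to1$, we have $b<1$ and $\lambda<1$. Since $0\le q(t)\le(1+t)/2$, we have $\lambda\ge\alpha_{\rm GW}$, and (2.2) extends $\Psi_0\ge0$ to all of $[-1,1]$. On $[0,\frac14]$ we have $g'<0.33$, so $g'/g<0.66<0.8\le q'/q$. Hence $b>\frac14$.

Write $\Psi_1=\Psi_0+\lambda m$, where

$$
m(t)=q(t)+q(-t)=\frac{k-2+t^2}{k-1}.
$$

If $|t|\ge b$, then $\Psi_1(t)\ge\lambda m(b)=\Psi_1(b)$. The odd part of $\Psi_1$ is $\arcsin(t)/\pi-\lambda t/2$. It is convex on $[0,b]$, vanishes at $0$, and equals $(\lambda m(b)-1)/2<0$ at $b$. So $\Psi_1(t)\le\Psi_1(-t)$ for $t\in[0,b]$.

Therefore $\Psi_1$ has a global minimizer $a\in[0,b]$. On $[0,\frac14]$,

$$
\Psi_1'(t)=g'(t)-\lambda\Big(\frac12-\frac t{k-1}\Big)<0.33-0.878\cdot\frac5{12}<0,
$$

so $a>\frac14$. By (2.3), every feasible triple in (1.3) has value at least $\Psi_1(a)$, and $(a,b,q(-a)/q(b))$ has exactly this value. Thus $\Psi_1(a)=\alpha_k$. ∎

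**Lemma 2.3.** *For $k\ge3$,*

$$
\alpha_k\le\bar\alpha_k:=\alpha_{\rm GW}\Big(1-\frac{t_*(1-t_*)}{k-2+t_*}\Big). \tag{2.4}
$$

*As $k\to\infty$, $k(\alpha_{\rm GW}-\alpha_k)\to\alpha_{\rm GW}\,t_*(1-t_*)=0.188\ldots$.*

*Proof.* The triple $a=b=t_*$, $r=q(-t_*)/q(t_*)$ is feasible and has value $\bar\alpha_k$.

For the reverse bound, take $a,b,\lambda$ from the last proof. Applying $g(t)\ge\alpha_{\rm GW}(1+t)/2$ at $a$ and at $b$ gives

$$
\alpha_k\ge\alpha_{\rm GW}\Big(1-\frac{(1-a)(a+b)}{2(k-2+b)}\Big).
$$

As $k\to\infty$, $q(t)\to(1+t)/2$ uniformly, so $b\to t_*$ and $\lambda\to\alpha_{\rm GW}$. Then $\Psi_1$ tends uniformly to $\alpha_{\rm GW}+g(t)-\alpha_{\rm GW}(1+t)/2$, whose only minimizer on $[0,1]$ is $t_*$. So $a\to t_*$ as well. ∎

## 3. Quality of local optima

**Theorem 3.1.** *Let $k\ge2$, let $G$ have nonnegative weights, and let $Y$ be $\delta$-stable. Then*

$$
R(Y)\ge\alpha_k\,h_{\rm sdp}-\delta,\qquad
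F_k(Y)\ge\Big(1-\frac1{2(k-1)}\Big)h_{\rm sdp}-\delta.
$$

*Proof.* Let $X$ be the Gram matrix of a maximizer of $F_n$. Put $p_{ij}=(1-X_{ij})/2\in[0,1]$, so that $\mathbb E_e\,p_{ij}=h_{\rm sdp}$. Let $\xi$ be a centered Gaussian vector with covariance $X$.

Take an independent standard Gaussian $z\in\mathbb R^k$ and set

$$
u_i=\frac{\xi_i}{\sqrt{k-1}}\big(z-(z,y_i)y_i\big).
$$

Then $u_i\perp y_i$ and $\mathbb E|u_i|^2=1$. Moreover,

$$
\mathbb E(u_i,u_j)=\frac{X_{ij}}{k-1}\operatorname{tr}\big[(I-y_iy_i^T)(I-y_jy_j^T)\big]
=X_{ij}\,\frac{k-2+t_{ij}^2}{k-1}.
$$

Averaging the stability inequality and dropping the edge indices, we get

$$
\mathbb E_e\big[(1-p)\,q(t)-p\,q(-t)\big]\ge-\delta/2. \tag{3.1}
$$

For $k=3$ we also use the field

$$
U(v)=C\big(v_1(v_2^2-v_3^2),\ v_2(v_3^2-v_1^2),\ v_3(v_1^2-v_2^2)\big),
$$

with $C$ chosen so that $\|U\|=1$. It is tangent to the sphere, and its components lie in $\mathcal H_3$. Put $u_i=\xi_i\,O^TU(Oy_i)$, where $O$ is an independent uniform orthogonal matrix. By (2.1), $\mathbb E|u_i|^2=1$ and $\mathbb E(u_i,u_j)=X_{ij}(3t_{ij}-5t_{ij}^3)/2$. Hence

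$$
\mathbb E_e\big[(1-p)\,5t(1-t^2)-p\,t(1-5t^2)\big]\ge-2\delta. \tag{3.2}
$$

On each edge, $g(t)$ equals $(1-p)\Psi_0(t)+p\Psi_1(t)$, plus $\lambda$ times the bracket in (3.1), plus $\mu$ times the bracket in (3.2). Lemma 2.2 gives

$$
R(Y)\ge\alpha_kh_{\rm sdp}-(\lambda/2+2\mu)\delta\ge\alpha_kh_{\rm sdp}-\delta.
$$

For the second claim, note that

$$
\frac{1+t}2\ge q(t),\qquad \frac{1+t}2\ge1-\frac1{2(k-1)}-q(-t).
$$

Combine these with weights $1-p$ and $p$, and apply (3.1). ∎

The next corollary concerns the route taken in [1, Appendix B], where the maxcut relaxation is used to find anti-Cheeger cuts. Its second part adapts to volumes the rebalancing argument of Feige, Karpinski and Langberg [17] for regular graphs.

**Corollary 3.2.** *Let $Y$ be a local maximizer of $F_k$, $k\ge2$, and start from a random hyperplane cut.*

1. *Moving single vertices for as long as the cut increases gives a set $S$ with $\mathbb E\,c_{\rm anti}(S)\ge\frac34\alpha_kh_{\rm anti}$.*
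2. *Random rebalancing gives a set $S$ with $\mathbb E\,c_{\rm anti}(S)\ge0.9\,\alpha_kh_{\rm anti}-\sqrt{\max_id_i/\operatorname{vol}(V)}$.*

At rank three the two factors exceed $0.53$ and $0.64$.

*Proof.* Describe a cut of value $c$ by signs $x_i$, chosen so that $\beta=\sum_id_ix_i/\operatorname{vol}(V)\ge0$. Then $c_{\rm anti}=c/(1+\beta)$ and $\beta=\mathbb E_e(x_i+x_j)/2\le1-c$.

When no single move increases the cut, each vertex sends at least half of its weight across. Hence $c_{\rm anti}\ge\max\{\frac12,\frac c{2-c}\}\ge\frac34c$. Part 1 follows from Theorem 3.1.

For part 2 we may assume $c>0$. Flip each positive sign independently with probability $\beta/(1+\beta)$. The new signs have means $(x_i-\beta)/(1+\beta)$. So the new imbalance $\beta'$ has mean zero and variance at most $\max_id_i/\operatorname{vol}(V)$. The new cut value satisfies

$$
\mathbb E\,c'=\frac{c+\beta+\beta^2}{(1+\beta)^2}\ge c\,\frac{1+\beta^2}{(1-\beta)(1+\beta)^2}\ge0.9\,c.
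$$

The last step is the inequality $1-9\beta+19\beta^2+9\beta^3\ge0$. To check it, use $\beta^3\ge0.12\beta-0.016$, which leaves a quadratic with negative discriminant. Finally, the new anti-Cheeger value is at least $c'-|\beta'|$. ∎

## 4. Worst-case graphs

Since $h_{\rm anti}\le h_{\max}\le h_{\rm sdp}$, the first theorem below shows that both constants in Theorem 3.1 are optimal against each of these three quantities. Since $c_{\rm anti}\le c$, it also limits hyperplane cuts for the anti-Cheeger problem.

**Theorem 4.1.** *Let $k\ge2$, $\varepsilon>0$ and $J\in\{F_k,H_k\}$.*

1. *Some simple unweighted graph has a local maximizer of $J$ with $c(S_z)\le(\alpha_k+\varepsilon)h_{\rm anti}$ for every $z$.*
2. *Some simple unweighted graph has a local maximizer $Y$ of $J$ with $F_k(Y)\le(1-\frac1{2(k-1)}+\varepsilon)h_{\rm anti}$.*

**Theorem 4.2.** *Let $D_k(\varepsilon)$ be the supremum of $1-R(Y)$ over graphs with $h_{\max}\ge1-\varepsilon$ and local maximizers $Y$ of $F_k$. As $\varepsilon\to0$ with $k$ fixed,*

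$$
D_3(\varepsilon)\sim\frac2\pi\,\varepsilon^{1/4},\qquad
D_k(\varepsilon)\sim\frac2\pi\sqrt{\frac{k-1}{k-3}\,\varepsilon}\quad(k\ge4).
$$

**Theorem 4.3.** *Let $k\ge3$ and $\varepsilon>0$, and let $f$ be continuous, concave and strictly increasing on $[-1,1]$. Some simple unweighted graph has a local maximizer of $\mathbb E_ef(t_{ij})$ on $(\mathbb S^{k-1})^n$ with $c(S_z)\le(\bar\alpha_k+\varepsilon)h_{\rm anti}$ for every $z$.*

Theorem 4.3 covers $\sum w_{ij}|y_i-y_j|$, the vector form of the total variation used in [1].

### 4.1. Construction

Let $k\ge3$. Call $(a,b,r)\in(0,1)^2\times(0,\infty)$ **admissible** if

$$
r\,q(b)>q(-a) \tag{4.1}
$$

and

$$
|P_\ell(a)|<a+r\big(b+(-1)^\ell P_\ell(b)\big)\qquad\text{for all }\ell\ge2. \tag{4.2}
$$

**Proposition 4.4.** *Let $(a,b,r)$ be admissible and put $p=1/(1+r)$. There is a sequence of simple unweighted graphs, with configurations $Y^0$, that has the following properties.*

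1. *$h_{\rm anti}\ge p-o(1)$. At $Y^0$ we have $\bar y=o(1)$, and every edge has $t_{ij}$ within $o(1)$ of $a$ or $b$.*
2. *On each graph, let $J$ be a continuous function of the configuration, with $J\le F_k$ and $J(Y^0)\ge F_k(Y^0)-o(1)$. Then $J$ eventually has a local maximizer $Y$ such that, uniformly in $z$,*

$$
F_k(Y)=p\Big(\frac{1+a}2+r\,\frac{1+b}2\Big)+o(1),\qquad
c(S_z)=p\big(g(a)+rg(b)\big)+o(1).
$$

*Proof.* **Step 1: a graph on two spheres.** Let $\Omega=\mathbb S^{k-1}\times\{\pm1\}$, with the uniform probability measure and points $(v,s)$. Take a small $\eta>0$. All $o(1)$ terms refer to $\eta\to0$.

Choose continuous functions $\kappa_a,\kappa_b\ge0$, supported within $\eta$ of $a$ and $b$ respectively, each normalized by $\int\kappa(-(v,v'))\,dv'=1$. Define

$$
K\big((v,s),(v',s')\big)=
\begin{cases}
2p\,\kappa_a(-(v,v')),&s\ne s',\\
2pr\,\kappa_b(-(v,v')),&s=s'.
\end{cases}
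$$

Let $A$ be the integral operator with kernel $K$, acting componentwise on vector-valued functions. It is self-adjoint, and $A1=1$. By Proposition 2.1, it acts as a scalar on each space $s^j\mathcal H_\ell$, $j\in\{0,1\}$. We call $(j,\ell)$ the type of this space.

The map $y^0(v,s)=v$ has type $(0,1)$, so $Ay^0=-\Lambda y^0$ with $\Lambda=p(a+rb)+o(1)$. Put $L=A+\Lambda I$. Its eigenvalues are

$$
L_{j,\ell}=p\Big[a+rb+(-1)^\ell\big((-1)^jP_\ell(a)+rP_\ell(b)\big)\Big]+o(1).
$$

The error is uniform in $\ell$, because $P_\ell\to0$ uniformly near $a$ and $b$.

The limiting values are positive for the types $(0,0)$ and $(1,1)$. They are positive for $\ell\ge2$ by (4.2), and they tend to $p(a+rb)$ as $\ell\to\infty$. Since $P_2(t)=(kt^2-1)/(k-1)$,

$$
(k-1)L_{1,0}+L_{1,2}=2kp\,[\,rq(b)-q(-a)\,]+o(1).
$$

So there is $\gamma>0$, independent of small $\eta$, such that

$$
L_{j,\ell}\ge\gamma\ \text{ for }(j,\ell)\notin\{(0,1),(1,0)\},\qquad
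(k-1)L_{1,0}+L_{1,2}\ge\gamma. \tag{4.3}
$$

Of the two remaining eigenvalues, $L_{0,1}$ is zero. The eigenvalue $L_{1,0}$ belongs to the cut between the two spheres, and it may be negative.

**Step 2: quadratic decay near $y^0$.** For measurable $y:\Omega\to\mathbb S^{k-1}$, put

$$
\mathcal F(y)=\tfrac12\big(1-\langle y,Ay\rangle\big),\qquad
d(y)=\min_{O\in O(k)}\|y-Oy^0\|,
$$

with the inner product and norm of $L^2(\Omega)$. We claim that there are $\rho,\gamma'>0$, depending only on $k$ and $\gamma$, such that

$$
\mathcal F(y)\le\mathcal F(y^0)-\gamma'd(y)^2\qquad\text{whenever }d(y)\le\rho. \tag{4.4}
$$

After an orthogonal transformation of $y$, the minimum defining $d=d(y)$ is attained at $O=I$. Let $\Delta=y-y^0$. Since $\|y\|=1$ and $Ly^0=0$,

$$
2\big(\mathcal F(y^0)-\mathcal F(y)\big)=\langle y,Ly\rangle=\langle\Delta,L\Delta\rangle.
$$

Write $\Delta=Mv+se+\Delta'$, where $Mv$ and $se$ are the components of types $(0,1)$ and $(1,0)$. Here $M$ is a matrix and $e\in\mathbb R^k$. Minimality at $O=I$ gives $\langle\Delta,Bv\rangle=0$ for every skew-symmetric $B$, so $M$ is symmetric.

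The constraint $|y|=|v|=1$ gives $(v,\Delta)=-\frac12|\Delta|^2$ pointwise. Thus, for every bounded scalar function $\psi$,

$$
\Big|\int_\Omega\psi\cdot(v,\Delta)\Big|\le\tfrac12\|\psi\|_\infty\,d^2. \tag{4.5}
$$

Below, $C$ denotes constants depending only on $k$.

First take $\psi=(v,Mv)$. The term $se$ contributes nothing, so $\|\psi\|^2\le\|\psi\|\,\|\Delta'\|+\frac12\|\psi\|_\infty d^2$. The quantities $\|\psi\|$, $\|\psi\|_\infty$ and $\|Mv\|$ are norms on symmetric matrices, hence equivalent. Therefore

$$
\|Mv\|\le C(\|\Delta'\|+d^2). \tag{4.6}
$$

Next take $\psi=s\,(v,e)$. We have $\psi v=se/k+\omega$, where $\omega=s[(v,e)v-e/k]$ has type $(1,2)$ and norm $\sqrt{k-1}\,|e|/k$. The integral in (4.5) equals $|e|^2/k+\langle\omega,\Delta_{1,2}\rangle$, where $\Delta_{1,2}$ is the component of $\Delta'$ of type $(1,2)$. Hence

$$
|e|\le\sqrt{k-1}\,\|\Delta_{1,2}\|+Cd^2. \tag{4.7}
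$$

In other words, any motion toward the hidden cut forces a proportional motion of type $(1,2)$.

If $L_{1,0}<0$, then (4.7) and $|L_{1,0}|\le2$ give

$$
L_{1,0}|e|^2\ge(k-1)L_{1,0}\|\Delta_{1,2}\|^2-Cd^3.
$$

Whatever the sign of $L_{1,0}$, (4.3) now yields

$$
\langle\Delta,L\Delta\rangle\ge\gamma\|\Delta'\|^2-Cd^3.
$$

By (4.6) and (4.7), $d\le C(\|\Delta'\|+d^2)$. For small $d$, these two bounds prove (4.4).

**Step 3: finite graphs.** For large even $n$, divide each sphere into $n/2$ cells of equal measure, with diameters tending to zero as $n\to\infty$ (see [13]). Pick a point $x_i=(v_i,s_i)$ in each cell. Join distinct $i$ and $j$ independently with probability $K(x_i,x_j)/\|K\|_\infty$.

Let $A_n$ be the operator whose kernel is $\|K\|_\infty$ on products of adjacent cells and zero elsewhere. For fixed $\eta$, $\|A_n-A\|\to0$ in probability. Indeed, $K$ is uniformly continuous. Also, the fourth power of the centered adjacency matrix has expected trace $O(n^3)$, so that matrix has norm $o(n)$ in probability. For each $\eta$, fix a graph with $\|A_n-A\|\le\eta$ and cell diameters at most $\eta$.

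Identify a configuration $Y$ with a step function $y$ on $\Omega$. Uniformly in $Y$,

$$
F_k(Y)=\frac12\Big(1-\frac{\langle y,A_ny\rangle}{\langle1,A_n1\rangle}\Big)=\mathcal F(y)+o(1),\qquad
\bar y=\int_\Omega y+o(1). \tag{4.8}
$$

The same formulas hold for the value and the imbalance of a cut, viewed as a $\pm1$ step function. The cut $(s_i)$ has value $p+o(1)$ and imbalance $o(1)$. With $Y^0=(v_i)$, part 1 follows.

Let $Y$ maximize $J$ on the compact set of configurations with $d(y)\le\rho$. For small $\eta$ this set contains $Y^0$, so

$$
\mathcal F(y)\ge J(Y)-o(1)\ge J(Y^0)-o(1)\ge\mathcal F(y^0)-o(1).
$$

By (4.4), $d(y)=o(1)$. Thus $Y$ lies in the interior of the set and is a local maximizer of $J$. Its value is $F_k(Y)=(1+\Lambda)/2+o(1)$, as claimed.

Finally, transform $y$ so that $\|y-y^0\|=d(y)$. For every unit $z$, the signs of $(z,y)$ and $(z,v)$ can differ only where $|(z,v)|\le\sqrt{d(y)}$ or $|y-v|>\sqrt{d(y)}$. This set has measure $o(1)$, uniformly in $z$. So $c(S_z)$ is within $o(1)$ of the value of the cut $\operatorname{sign}(z,v)$ for the kernel $K$. By rotation invariance that value does not depend on $z$. It therefore equals its mean over $z$, which is $p(g(a)+rg(b))+o(1)$. ∎

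The following lemma verifies (4.2) in most of the cases we need.

**Lemma 4.5.** *Put $\tau_3=1/\sqrt5$, and $\tau_k=\frac14$ for $k\ge4$. If $\tau_k<t<1$ and $\ell\ge2$, then $|P_\ell(t)|<t$. Hence every triple with $a,b\in(\tau_k,1)$ and $r>q(-a)/q(b)$ is admissible.*

*Proof.* For $\ell=2,3$ the claim follows from

$$
P_2(t)=\frac{kt^2-1}{k-1},\qquad P_3(t)=t\,\frac{(k+2)t^2-3}{k-1}.
$$

For $\ell\ge4$, Proposition 2.1 gives

$$
|P_\ell(t)|\le\mathbb E\big(t^2+(1-t^2)\zeta^2\big)^2
=t^4+\frac{2t^2(1-t^2)}{k-1}+\frac{3(1-t^2)^2}{k^2-1}.
$$

For $k=3$, the right side equals $t-\frac18(1-t)(3t^3+3t^2+5t-3)$. For $k\ge4$, it is at most $t-\frac1{15}(1-t)(8t^3+8t^2+12t-3)$. In each case the cubic is positive for $t>\tau_k$. ∎

### 4.2. Sharpness

*Proof of Theorem 4.1.* For $k=2$ we use a twisted state on a cycle, as in [12]. On the cycle of length $n=4N+2$, $N\ge1$, place $y_j$ at angle $j\theta$, where $\theta=2\pi(N+1)/n\in(\frac\pi2,\pi)$. In angular coordinates the gradient of $F_2$ vanishes, and each edge term is concave nearby. So $Y$ is a local maximizer of $F_2$. Since $\bar y=0$ and $H_2\le F_2$, it is also a local maximizer of $H_2$.

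The cycle winds $N+1$ times around the origin, so each $S_z$ cuts at most $2(N+1)$ of the $4N+2$ edges. Moreover $h_{\rm anti}=1$, and $F_2(Y)\to\frac12$ as $N\to\infty$. Both parts follow for $k=2$.

Let $k\ge3$. Both $F_k$ and $H_k$ meet the hypotheses on $J$ in Proposition 4.4. For part 1, it suffices to find admissible triples with $g(a)+rg(b)$ arbitrarily close to $\alpha_k$. For $k\ge4$, take the optimal triple from Lemma 2.2, increase $r$ slightly, and apply Lemma 4.5. For $k=3$, such triples are given in Appendix A.

For part 2, fix $r>q(0)=\frac{k-2}{2(k-1)}$. We first check (4.1) and (4.2) with $a=0$ and $b$ close to $1$. Condition (4.1) holds because $q(1)=1$. For odd $\ell$, we have $P_\ell(0)=0$, and Lemma 4.5 gives (4.2).

For even $\ell$, take three unit vectors with pairwise inner product $b$. By (2.1), the kernel $P_\ell((v,v'))$ is positive semidefinite, so $3+6P_\ell(b)\ge0$. For $b\ge\frac34$, the right side of (4.2) is therefore at least $r/4$. This settles all even $\ell$ beyond some $\ell_0$ that does not depend on $b$. For the finitely many remaining $\ell$, the right side tends to $2r$ as $b\to1$, while $|P_\ell(0)|\le\frac1{k-1}<2r$.

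Fix such a $b$. Since $P_\ell\to0$ uniformly near $0$ and at $b$, the conditions persist for small $a>0$. Letting $a\to0$, $b\to1$ and $r\to q(0)$ in this order gives

$$
\frac{1+a}2+r\,\frac{1+b}2\ \longrightarrow\ \frac12+q(0)=1-\frac1{2(k-1)}.
$$

Proposition 4.4 completes the proof. ∎

*Proof of Theorem 4.2.* Let $\Phi(x)=\frac2\pi x^{1/4}$ for $k=3$, and $\Phi(x)=\frac2\pi\sqrt{\frac{k-1}{k-3}x}$ for $k\ge4$. As $t\to1$,

$$
1-g(t)\sim\frac{\sqrt{2(1-t)}}\pi\sim\Phi(q(-t)).
$$

Also $q(-t)>0$ for $t<1$. So for each $\eta>0$ there is $C_\eta$ with

$$
1-g(t)\le(1+\eta)\Phi(q(-t))+C_\eta\,q(-t)\qquad\text{on }[-1,1].
$$

In the notation of Theorem 3.1, $\mathbb E_e(1-p)\le\varepsilon$. Since $q\le1$, (3.1) gives $\mathbb E_e[p\,q(-t)]\le\varepsilon$. The function $\Phi$ is concave and increasing with $\Phi(0)=0$. Jensen's inequality therefore yields

$$
1-R(Y)\le(1+\eta)\Phi(\varepsilon)+(C_\eta+1)\varepsilon.
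$$

Conversely, take $r=\varepsilon$ and $b=1-\varepsilon$, and define $a$ by $q(-a)=(1-\varepsilon)\,r\,q(b)$. Then $a\to1$ as $\varepsilon\to0$, so the triple is eventually admissible by Lemma 4.5. Since $1/(1+r)>1-\varepsilon$, Proposition 4.4 gives

$$
D_k(\varepsilon)\ge\frac{1-g(a)}{1+r}\sim\Phi(\varepsilon).\qquad∎
$$

*Proof of Theorem 4.3.* The objective has the same local maximizers as

$$
J=\tfrac12\big(1+f^{-1}(\mathbb E_ef(t_{ij}))\big),
$$

and $J\le F_k$ by Jensen's inequality. Take $a=b=t_*$ and $r$ slightly larger than $q(-t_*)/q(t_*)$. This triple is admissible by Lemma 4.5.

At $Y^0$ every edge has $t_{ij}=t_*+o(1)$, so $J(Y^0)=F_k(Y^0)-o(1)$. Proposition 4.4 applies, and $g(a)+rg(b)$ can be made arbitrarily close to $\bar\alpha_k$. ∎

## 5. Conclusion and outlook

For maxcut with nonnegative weights, local optimality in the rank-$k$ relaxation guarantees exactly the ratio $\alpha_k$ under hyperplane rounding. Rank two guarantees no more than greedy search. One further coordinate raises the guarantee to $0.714\ldots$, and the remaining gap to $\alpha_{\rm GW}$ closes at the rate $1/k$.

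Three questions remain open here. We have not found the exact anti-Cheeger ratio, and we have proved no guarantee for local maximizers of $H_k$. Our examples do not say how often random starts, or the large perturbations used in [1, 2], end at a poor local optimum. Finally, Theorem 4.3 does not cover edge functions that fail to be concave.

## Appendix A. The constant at rank three

Here $k=3$ and $q(t)=(1+t)^2/4$. We prove Lemma 2.2 in this case and find the admissible triples needed for Theorem 4.1.

**Choice of parameters.** For $a\in[0.28,0.30]$, define $b\in[0.85,0.86]$ and $r$ by

$$
\frac{5b(1-b)}{1+b}=\frac{a(1-5a^2)}{(1-a)^2},\qquad r=\frac{(1-a)^2}{(1+b)^2}.
$$

On these intervals, the right side of the first equation increases from $0.328\ldots$ to $0.336\ldots$, and the left side decreases from $0.344\ldots$ to $0.323\ldots$. So $b$ is a well-defined continuous function of $a$. The constraints in (1.3) and (1.4) both hold with equality, and $r>0.141$.

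Impose $\Psi_0(b)=\Psi_0'(b)=0$. This gives

$$
\mu=\frac{2g(b)/(1+b)-g'(b)}{5(b^2+2b-1)},\qquad
\lambda=\frac{4g(b)}{(1+b)^2}-\frac{20\mu\,b(1-b)}{1+b}.
$$

From $0.8233\le g(b)\le0.8296$ and $0.604\le g'(b)\le0.624$ we obtain

$$
0.035\le\mu\le0.042,\qquad 0.89\le\lambda\le0.93. \tag{A.1}
$$

At the two endpoints, the parameters and $\Psi_1'(a)=g'(a)-\lambda(1-a)/2+\mu(1-15a^2)$ take the following values, each within $10^{-4}$.

| $a$ | $b$ | $\lambda$ | $\mu$ | $\Psi_1'(a)$ |
|---|---|---|---|---|
| 0.28 | 0.8577 | 0.9105 | 0.0375 | −0.0028 |
| 0.30 | 0.8538 | 0.9087 | 0.0389 | +0.0020 |

By continuity we may fix $a$ with $\Psi_1'(a)=0$.

**The inequality $\Psi_0\ge0$.** On $[-1,0]$ it follows from (2.2) and $\lambda\le1$. On $[0,1)$, the function $\Psi_0''=g''-\lambda/2+30\mu t$ is increasing, negative at $0$ and positive at $b$. So $\Psi_0$ is first concave and then convex, and $b$ lies in the convex part. There $\Psi_0\ge0$ by tangency at $b$. Since $\Psi_0(0)>0$, it is nonnegative on the concave part as well.

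**The point $a$ minimizes $\Psi_1$.** The function $g''(t)=t/(\pi(1-t^2)^{3/2})$ is convex on $[0,1)$. Its tangent at $0.55$ shows that $g''(t)\ge1.25t-0.392$ there. By (A.1),

$$
\Psi_1''(t)=g''(t)+\lambda/2-30\mu t\ge0.053-0.01t>0.
$$

So $a$ minimizes $\Psi_1$ on $[0,1]$. For $0\le s\le1$, (2.2) and (A.1) give

$$
\Psi_1(-s)-\Psi_1(0)\ge\Big(\frac\lambda2-\frac1\pi-\mu\Big)s+\Big(\frac\lambda4-\frac12+\frac1\pi\Big)s^2\ge0.
$$

Thus $a$ is a global minimizer. By (2.3), $\alpha_3=\Psi_1(a)=g(a)+rg(b)$, which proves Lemma 2.2 for $k=3$. Numerically, $a\approx0.291$, $b\approx0.855$, $r\approx0.146$ and $\alpha_3\approx0.7147$.

**Admissibility.** By Lemma 4.5, $b\pm P_\ell(b)>0$ for all $\ell\ge2$. Hence it suffices to check (4.2) with weak inequalities, since $(a,b,r')$ is then admissible for every $r'>r$. Note that $a+rb>0.399$.

- For $\ell=2$, we have $|P_2(a)|<0.383$ and $P_2(b)>0$.
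- For $\ell=3$, the weak inequality is exactly (1.4).
- For $\ell=4$, we have $|P_4(a)|<0.11<a$.
- For $\ell=5$, we have $|P_5(a)|<0.35$ and $P_5(b)<0$.
- For $\ell\ge6$, part 3 of Proposition 2.1 gives $|P_\ell(a)|<0.334$ and $|P_\ell(b)|<0.46$. The right side of (4.2) exceeds $0.28+0.141\cdot0.39>0.334$.

This completes the proof of Theorem 4.1 at rank three.
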